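\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}

\title{BRiTE without Concavity: Exact Worst-Case Rates\\ for Bootstrapping the Thinking Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models can learn to reason by being fitted, round after round, to their own successful thinking processes. \citet{zhong2025} formalize this loop as the EM-type algorithm BRiTE. They prove a rate of $\KL/T$ when the log-probability of success is concave and has a maximizer. We remove both hypotheses. For every verifier, base model and comparator, the log-odds of success after $T$ rounds trail those of the comparator by at most $D/(1-J^T)$. Here $J$ is the current success probability, and $D$ is the KL divergence between the posteriors of the base model and the comparator. This inequality is exactly tight for every $T$ and $J$, and the analysis recovers the earlier theorem in the concave case. We also prove last-iterate convergence to the global optimum at the exact worst-case rate $\log(1/\kappa)/T$. The constant $\kappa$ is positive precisely when the mean feature of the first posterior lies outside the convex hull of the features of suboptimal outputs. This holds for separable verifiers, and with high probability for any binary verifier under enough random features. Further results cover many prompts with shared parameters and inexact updates.
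\end{abstract}

\section{Introduction}

Post-training a large language model (LLM) on its own outputs is a standard way to improve its reasoning. The model proposes thinking processes and answers, a verifier or reward function weights them, and the model is refitted to the weighted data \citep{zelikman2022,singh2023}. \citet{zhong2025} place such methods in one graphical model and describe them by one algorithm, Bootstrapping Reinforced Thinking Process (BRiTE). Their main theorem concerns a model $p_\theta$ whose logits lie in a reproducing kernel Hilbert space (RKHS). If the log-probability of success $\cL$ is concave and has a maximizer $\theta^*$, then\footnote{We call the base model $\theta_0$, which matches the summation in their proof. As in that proof, concavity and gradients refer to the logits.}
\begin{equation}\label{eq:old}
\min_{1\le t\le T}\big\{\cL(\theta^*)-\cL(\theta_t)\big\}\le \frac{\KL(p_{\theta_0}\|p_{\theta^*})}{T}.
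\end{equation}
Without concavity, they show only that consecutive iterates become close.

These hypotheses exclude the main uses of the algorithm. If the model class can approach perfect accuracy, then no maximizer exists, and the numerator of \eqref{eq:old} diverges along every maximizing sequence. If outputs are weighted by $\exp(R/\beta)$ for a finite reward $R$, then $\cL$ is bounded, so it is concave only when it is constant. With a binary verifier, two correct thinking processes are already enough to destroy concavity. We therefore ask: \emph{how well, and how quickly, does BRiTE compete with other models in its class when the objective is not concave?}

We give an exact worst-case answer. Our contributions are as follows.
\begin{itemize}
\item We prove a last-iterate bound against every comparator, with no condition on the verifier, the base model or the shape of $\cL$ (Theorem~\ref{thm:main}). In effect, the factor $T$ in \eqref{eq:old} becomes $1+J+\dots+J^{T-1}$, where $J$ is the current success probability. The theorem contains \eqref{eq:old} as its concave case.
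\item We prove convergence to the global optimum at rate $\log(1/\kappa)/T$ under a geometric condition on the first posterior (Theorem~\ref{thm:global}). For a verifier that is separable with margin $\gamma$, this gives $\log(1/\gamma)/T$ from every base model, however inaccurate. Instances with three outputs show that both theorems are sharp, including the constants (Theorem~\ref{thm:sharp}).
\item For many prompts sharing one parameter, we prove a $1/T$ bound without concavity. The dependence on the margin becomes $1/\gamma$, and this is unavoidable even for two prompts (Theorem~\ref{thm:many}). We also show that errors in the two updates do not accumulate over rounds (Proposition~\ref{prop:inexact}).
\end{itemize}

BRiTE can stall at a suboptimal model, so no unconditional bound on its optimality gap can tend to zero. Our results determine what can be guaranteed, and identify broad nonconcave settings in which the gap does vanish.

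\subsection{Related Works}

\paragraph{Convergence of EM.} BRiTE is an instance of the Expectation-Maximization (EM) algorithm \citep{dempster1977}. The closest general analysis is that of \citet{kunstner2021}, who view EM for exponential families as mirror descent. They obtain \eqref{eq:old} for the last iterate in a region of concavity, and a rate of convergence to stationarity otherwise. EM is also a proximal point method \citep{chretien2000}; see \citet{faust2023} for the same view of difference-of-convex algorithms. The concave case of our Theorem~\ref{thm:main} is the corresponding bound of \citet{chen1993}, and we claim no novelty for that case. Other rates require local contraction \citep{balakrishnan2017} or a logarithmic Sobolev inequality \citep{caprio2024}.

Our proof starts from the classical three-point identity \citep{csiszar1984,chen1993}. The new step is to replace concavity by the chain rule for the KL divergence across success and failure. This produces a discounted recursion in the log-odds. We are not aware of an earlier bound of this form.

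\paragraph{Self-Training and Policy Gradient.} For tabular policies, \citet{strupl2022} prove that reward-weighted regression converges globally, and \citet{wang2026} give rates when each fit uses finitely many gradient steps. With linear features, global convergence of policy gradient has been studied under conditions on the ordering of rewards \citep{mei2023,lin2025}. Margin-based analyses of gradient updates for autoregressive models take one correct sequence per prompt \citep{mousavi2026,he2026}. We treat the maximum-likelihood update with function approximation and any number of correct outputs. Our margin arguments track the mean of a separating score, an idea that goes back to the perceptron proof of \citet{novikoff1962}.

\subsection{Notations}

We write $\Delta(\Omega)$ for the probability distributions on a finite set $\Omega$, and $\one_G$ for the indicator of $G\subseteq\Omega$. The sigmoid function is $\sigma(v)=1/(1+e^{-v})$, and $v_+=\max\{v,0\}$. Logarithms are natural. A superscript $T$ always denotes a power.

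\section{Preliminaries}

This section recalls the setting of \citet{zhong2025} in compact notation. As in their theorem, the prompt $x$ is fixed; we lift this restriction in Section~\ref{sec:practice}.

\paragraph{Learning Objective.} An output $\omega=(z,y)$ consists of a thinking process and an answer. Outputs are token sequences of bounded length, so they form a finite set $\Omega$. An evaluation signal $o$ is drawn given $(x,z,y)$. For target sets $\mathscr Z,\mathscr Y,\mathscr O$, the acceptance weight of an output is
\[
w(z,y)=\one_{\mathscr Z\times\mathscr Y}(z,y)\cdot\PP(o\in\mathscr O\mid x,z,y)\in[0,1].
\]
For a model $p_\theta\in\Delta(\Omega)$, the success probability, the objective and the log-odds are
\[
J(\theta)=\EE_{p_\theta}[w],\qquad \cL(\theta)=\log J(\theta),\qquad \ell(\theta)=\log\frac{J(\theta)}{1-J(\theta)}.
\]
We exclude the trivial case of constant $w$. Rescaling $w$ changes neither the algorithm nor differences of $\cL$, so we take $\max w=1$. The set of optimal outputs is $G=\{\omega:w(\omega)=1\}$, and the verifier is \emph{binary} if $w=\one_G$.

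\paragraph{Model Class.} Let $\cH$ be an RKHS with kernel $\mathcal K$. Put $\phi(\omega)=\mathcal K((x,\omega),\cdot)$, and write $\mu(\nu)=\sum_\omega\nu(\omega)\phi(\omega)$ for any measure $\nu$ on $\Omega$.

\begin{assumption}\label{ass}
The base model $p_0$ has full support, and $p_\theta(\omega)\propto p_0(\omega)\exp\la\theta,\phi(\omega)\ra$. The parameter ranges over a convex set $\Theta\subseteq\cH$ that contains $\theta_0=0$.
\end{assumption}

The setting of \eqref{eq:old} is $\Theta=\cH$, with $\theta$ the change in logits from the base model. Allowing a general $\Theta$ also covers norm constraints. Under Assumption~\ref{ass} we have $0<J(\theta)<1$, and the posteriors given success and failure are
\[
q_\theta=\frac{w\,p_\theta}{J(\theta)},\qquad b_\theta=\frac{(1-w)\,p_\theta}{1-J(\theta)}.
\]

\paragraph{The BRiTE Updates.} We abbreviate $p_t=p_{\theta_t}$, $q_t=q_{\theta_t}$ and $J_t=J(\theta_t)$. In round $t\ge1$, the $\psi$-update produces the posterior $q_{t-1}$, and the $\theta$-update selects
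\[
\theta_t\in\operatorname*{argmax}_{\theta\in\Theta}\ \EE_{q_{t-1}}[\log p_\theta].
\]
The gradient of this objective is $\mu(q_{t-1})-\mu(p_\theta)$. Hence
\begin{align}
\la\mu(q_{t-1})-\mu(p_t),\theta-\theta_t\ra&\le0\quad\text{for all }\theta\in\Theta,\label{eq:foc}\\
\mu(p_t)&=\mu(q_{t-1})\quad\text{if }\Theta=\cH.\label{eq:match}
\end{align}
Like \citet{zhong2025}, we assume that each $\theta$-update has a solution.\footnote{This is automatic for closed bounded $\Theta$. For $\Theta=\cH$, it fails only when the features of all outputs with $w>0$ lie in a proper face of $\operatorname{conv}\phi(\Omega)$. The extended maximum-likelihood estimate \citep[Chapter~9]{barndorff1978} then discards the outputs outside the smallest such face, and the algorithm runs on the rest. Equation \eqref{eq:match} and the monotonicity of $J_t$ remain valid, and Theorem~\ref{thm:global} uses nothing else.} We do not assume that $\cL$ itself has a maximizer.

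\section{Unified Analysis of the Generic Algorithm}

We first state the general guarantee, then give a criterion for global convergence, and finally turn to applications.

\subsection{A Guarantee without Concavity}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\theta^*\in\Theta$ be any comparator and let $D=\KL(q_0\|q_{\theta^*})$. For every $T\ge1$,
\begin{equation}\label{eq:main}
\ell(\theta^*)-\ell(\theta_T)\le\frac{D}{1-J(\theta_T)^T}.
\end{equation}
Consequently, for every $a>0$,
\begin{equation}\label{eq:explicit}
-\cL(\theta_T)\le\max\Big\{\frac{\log(1+D/a)}{T},\ \log\big(1+e^{D+a-\ell(\theta^*)}\big)\Big\}.
\end{equation}
Moreover, with $\eta=J(\theta_T)$,
\begin{equation}\label{eq:gap}
\cL(\theta^*)-\cL(\theta_T)\le\frac{D}{1+\eta+\dots+\eta^{T-1}}.
\end{equation}
If $\cL$ is concave on $\Theta$, then \eqref{eq:gap} also holds with $\eta=1$, and $D\le\KL(p_0\|p_{\theta^*})$. This implies \eqref{eq:old}.
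\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Since $\eta^T\le1/(1+T(1-\eta))$, the right side of \eqref{eq:gap} is at most $D/T+D(1-J_T)$. The cost of dropping concavity is therefore at most $D$ times the current failure probability. The sequence $J_T$ is nondecreasing, so either $J_T\to1$ or $J(\theta_T)^T\to0$. In both cases \eqref{eq:main} gives
\[
\lim_{T\to\infty}\ell(\theta_T)\ge\sup_{\theta\in\Theta}\big\{\ell(\theta)-\KL(q_0\|q_\theta)\big\}.
\]
Inequality \eqref{eq:explicit} shows that the time needed to come within $a$ of the level $\ell(\theta^*)-D$ depends on $D$ only logarithmically, for a given value of that level.

The usual evidence lower bound gives only $J_1\ge e^{-D}J(\theta^*)$. Theorem~\ref{thm:main} moves the factor $e^D$ from the probability of success to the odds of failure. For instance, let $D=5$ and $1-J(\theta^*)=10^{-6}$. The usual bound guarantees a success probability of about $0.7\%$. By contrast, \eqref{eq:explicit} with $a=1$ gives $1-J_T\le\max\{1.8/T,\ 4.1\times10^{-4}\}$.

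\subsection{Convergence to the Global Optimum}

By \eqref{eq:match}, the $\theta$-update sees a posterior only through its mean feature. We define the \emph{certified accuracy} as the least mass on optimal outputs that is consistent with the mean feature of the first posterior:
\begin{equation}\label{eq:kappa}
\kappa=\min\big\{\nu(G):\ \nu\in\Delta(\Omega),\ \mu(\nu)=\mu(q_0)\big\}.
\end{equation}
Thus $\kappa>0$ if and only if $\mu(q_0)\notin\operatorname{conv}\phi(\Omega\setminus G)$. Call a function $s=\la u,\phi\ra+\text{constant}$, with $u\in\cH$, a \emph{score}. Every $\nu$ in \eqref{eq:kappa} has $\EE_\nu[s]=\EE_{q_0}[s]$, so
\begin{equation}\label{eq:cert}
\kappa\ge\EE_{q_0}[s]\qquad\text{for every score }s\le\one_G.
\end{equation}

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass} hold with $\Theta=\cH$. If $\kappa>0$, then $\sup\cL=0$ and, for every $T\ge1$,
\[
\sum_{t=1}^\infty\big(\sup\cL-\cL(\theta_t)\big)\le\log\frac1\kappa,
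\qquad
\sup\cL-\cL(\theta_T)\le\frac{\log(1/\kappa)}{T}.
\]
Conversely, suppose that the verifier is binary and $\kappa=0$. For every $J\in(0,1)$ there is a base model, possibly supported on a subset of $\Omega$, that has posterior $q_0$ and success probability $J$ and is a fixed point of BRiTE.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:global}.
\end{proof}

For a binary verifier, $\kappa$ depends on the base model only through the relative weights of the correct outputs. The rate is therefore independent of the initial accuracy. The converse shows that $\kappa>0$ is the weakest condition on $q_0$ that forces $J_T\to1$ for all base models. Our next result shows that neither theorem can be improved.

\begin{theorem}\label{thm:sharp}
Fix $T\ge1$. Among instances with three outputs, a binary verifier and $\Theta=\cH=\RR$, the following hold.
\begin{enumerate}
\item[(a)] For any $J\in(0,1)$ and $g>0$, there is a sequence of instances and comparators along which
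\[
J(\theta_T)\to J,\qquad\ell(\theta^*)-\ell(\theta_T)\to g,\qquad D\to(1-J^T)\,g.
\]
The same is true with $\Theta=[0,\theta^*]$, and then $\theta^*$ maximizes $\cL$ over $\Theta$.
\item[(b)] For any $\kappa\in(0,1)$, there is a sequence of instances with certified accuracy $\kappa$ along which $\sup\cL-\cL(\theta_T)\to\log(1/\kappa)/T$.
\item[(c)] For any $J_0\in(0,1)$, there is an instance with initial success probability $J_0$ on which BRiTE never moves, although $\sup\cL=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Consequences for Existing Learning Paradigms and Algorithms}

In each example below, $\cL$ has no maximizer, so \eqref{eq:old} does not apply. We take $\Theta=\cH$. We say that $G$ is \emph{separable with margin} $\gamma\in(0,1]$ if some score satisfies $\gamma\le s\le1$ on $G$ and $s\le0$ off $G$.

\begin{example}[Rejection Sampling EM]
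For a binary verifier, BRiTE is the infinite-sample version of iterated rejection sampling fine-tuning \citep{zelikman2022,singh2023}. If $G$ is separable with margin $\gamma$, then \eqref{eq:cert} gives $\kappa\ge\gamma$. Hence, for every base model,
\[
\sup\cL-\cL(\theta_T)\le\frac{\log(1/\gamma)}{T}.
\]
\end{example}

\begin{example}[Arbitrary Verifiers with Random Features]\label{ex:random}
Fix any binary verifier and any base model. Let $c=\sum_\omega q_0(\omega)^2$ be the probability that two independent correct samples coincide, and draw the features $\phi(\omega)$ independently from $N(0,I_d)$. If $d\ge16c^{-1}\log(2|\Omega|/\zeta)$ for some $\zeta\in(0,1)$, then with probability at least $1-\zeta$,
\[
\sup\cL-\cL(\theta_T)\le\frac{\log(2/\sqrt c)}{T}\qquad\text{for all }T\ge1.
\]
Appendix~\ref{app:random} gives the proof. For fixed $c$, the required dimension is linear in the output length. Separability is not needed. Indeed, if $G$ and its complement each have many more than $2d$ elements, then both convex hulls contain the origin with high probability \citep{wendel1962}.
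\end{example}

\begin{example}[KL-Regularized Reinforcement Learning]\label{ex:soft}
Let the $\psi$-update maximize the reward $\one_G$ with KL penalty $\beta>0$. Then $w=1$ on $G$ and $w=e^{-1/\beta}$ off $G$. Suppose that $G$ is separable with margin $\gamma$ by a score $s\ge-1$. The objective is bounded and nonconstant, so it is not concave. Nevertheless, for every base model and every $\beta$,
\[
\sup\cL-\cL(\theta_T)\le\frac{\log(2/\gamma)}{T-t_0}\qquad\text{for all }T>t_0=\Big\lceil\frac{\log(4/\gamma)}{\log(e^{1/\beta}J_0)}\Big\rceil.
\]
Appendix~\ref{app:soft} gives the proof.
\end{example}

\subsection{Practical Implementation: Many Prompts and Inexact Updates}\label{sec:practice}

In practice one parameter serves many prompts. Let $x\sim\rho$ range over a finite set. Each prompt has a full-support base model $p_0(\cdot\mid x)$, features $\phi(x,\cdot)$, and a binary verifier that accepts a nonempty set $G_x$; we allow $G_x=\Omega$. The objective is $\bar\cL(\theta)=\EE_x[\log J_x(\theta)]$, and the $\theta$-update maximizes $\EE_x\EE_{q_{t-1}(\cdot\mid x)}[\log p_\theta(\cdot\mid x)]$. We measure a comparator by
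\[
\underline\cL(\theta)=\EE_x\Big[\min_{\omega\in G_x}\log\frac{p_\theta(\omega\mid x)}{p_\theta(\omega\mid x)+1-J_x(\theta)}\Big].
\]
This quantity weighs each correct output against all incorrect ones. It is at most $\bar\cL(\theta)$, with equality when each prompt has one correct output. A score now has the form $s(x,\omega)=\la u,\phi(x,\omega)\ra+c_x$, with one $u$ for all prompts.

\begin{theorem}\label{thm:many}
Let Assumption~\ref{ass} hold for every prompt, with a shared parameter, and let $T\ge1$.
\begin{enumerate}
\item[(a)] For every $\theta^*\in\Theta$,
\[
\underline\cL(\theta^*)-\bar\cL(\theta_T)\le\frac{\EE_x\,\KL\big(q_0(\cdot\mid x)\,\|\,q_{\theta^*}(\cdot\mid x)\big)}{T}.
\]
\item[(b)] Suppose that $\Theta=\cH$ and that one score separates every $G_x$ with margin $\gamma$. Let $p_{\min}=\min_x\min_{\omega\in G_x}p_0(\omega\mid x)$. Then
\[
\sum_{t=1}^\infty\EE_x[1-J_x(\theta_t)]\le\frac1\gamma,\qquad-\bar\cL(\theta_T)\le\frac{\log(eT/p_{\min})}{\gamma T}.
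\]
\item[(c)] For every $\gamma\in(0,1/2]$, some instance with two prompts satisfies the hypotheses of (b) and has $\EE_x[1-J_x(\theta_t)]\ge\frac1{72}\min\{1,\frac1{\gamma T}\}$ for all $t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:many}.
\end{proof}

Finally, we return to one prompt. \citet{zhong2025} implement the $\psi$-update by reinforcement learning and the $\theta$-update by fine-tuning on samples, so neither step is exact. The next result allows for both errors.

\begin{proposition}\label{prop:inexact}
Let Assumption~\ref{ass} hold with $\Theta=\{\theta:\|\theta\|\le B\}$ and $\|\phi(\omega)\|\le1$. Suppose that the $\psi$-update returns a distribution within total variation distance $\tau$ of $q_{t-1}$, and that $\theta_t$ maximizes over $\Theta$ the likelihood of $n$ fresh independent samples from it. With probability at least $1-\zeta$, every $\theta^*\in\Theta$ satisfies
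\[
\min_{1\le t\le T}(1-J_t)\le\max\Big\{\frac{\log(1+D)}T,\ e^{D+2-\ell(\theta^*)},\ \delta\Big\},
\]
where $D=\KL(q_0\|q_{\theta^*})$ and $\delta=4B\tau+2B\big(1+\sqrt{2\log(T/\zeta)}\big)/\sqrt n$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:inexact}.
\end{proof}

\section{Conclusion}

We have shown that BRiTE competes with every model in its class without any concavity assumption, and we have determined the exact worst-case form of this guarantee. The algorithm reaches the global optimum at rate $\log(1/\kappa)/T$ whenever the mean feature of its first posterior certifies some positive accuracy. Like the earlier theorem, our results require logits that are linear in the parameter at the level of whole outputs. Extending them to networks normalized token by token remains open. So does the question of whether the logarithm in Theorem~\ref{thm:many}(b) is needed.

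\appendix

\section{Missing Proofs for the Examples}

\subsection{Proof for Example~\ref{ex:random}}\label{app:random}

Let $v=\mu(q_0)$, which has law $N(0,cI_d)$, and let $r(\omega)=\phi(\omega)-q_0(\omega)v/c$. The vectors $r(\omega)$ and $v$ are jointly Gaussian and uncorrelated, hence independent. The covariance of $r(\omega)$ is $(1-q_0(\omega)^2/c)I_d$.

Put $u=v/\|v\|$ and $h=\sqrt{2\log(2|\Omega|/\zeta)}$. By the Gaussian tail bound and a union bound, $\la u,r(\omega)\ra\le h$ for all $\omega$, except with probability $\zeta/2$. The Chernoff bound for a $\chi^2_d$ variable gives
\[
\PP(\|v\|^2\le cd/2)\le(\sqrt e/2)^{d/2}\le e^{-d/16}\le\zeta/2,
\]
where the last step uses $c\le1$. Outside these two events, $\|v\|\ge\sqrt{cd/2}\ge2h$, and the score $s=\sqrt c\,(\la u,\phi\ra-h)/\|v\|$ satisfies
\[
s(\omega)\le\frac{q_0(\omega)}{\sqrt c}\le\one_G(\omega),\qquad
\EE_{q_0}[s]=\sqrt c\,\Big(1-\frac h{\|v\|}\Big)\ge\frac{\sqrt c}2.
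\]
Hence $\kappa\ge\sqrt c/2$ by \eqref{eq:cert}, and Theorem~\ref{thm:global} applies. \qed

\subsection{Proof for Example~\ref{ex:soft}}\label{app:soft}

Let $\xi=e^{-1/\beta}$ and $m_t=\EE_{p_t}[s]$. By \eqref{eq:match}, $m_{t+1}=\EE_{q_t}[s]=\EE_{p_t}[ws]/J_t$. The product $(w-\xi)(s-\gamma)$ is nonnegative on $G$ and zero elsewhere. Therefore
\[
\gamma-m_{t+1}=\frac{\EE_{p_t}[w(\gamma-s)]}{J_t}\le\frac{\xi}{J_t}(\gamma-m_t).
\]
We have $J_t\ge J_0>\xi$ by the monotonicity proved in Appendix~\ref{app:main}, and $\gamma-m_0\le2$. Thus $(\gamma-m_t)_+\le2(\xi/J_0)^t$, which is at most $\gamma/2$ for $t\ge t_0$. In particular, $\EE_{q_{t_0}}[s]=m_{t_0+1}\ge\gamma/2$. Now apply \eqref{eq:cert} and Theorem~\ref{thm:global} with $p_{t_0}$ as the base model. \qed

\section{Convergence Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need three lemmas. The first is the classical three-point identity in our notation.

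\begin{lemma}\label{lem:three}
For any $\theta,\theta^*$ and any distribution $q$ supported on $\{w>0\}$,
\[
\la\mu(q)-\mu(p_\theta),\theta^*-\theta\ra
=\cL(\theta^*)-\cL(\theta)+\KL(p_\theta\|p_{\theta^*})+\KL(q\|q_\theta)-\KL(q\|q_{\theta^*}).
\]
\end{lemma}

\begin{proof}
The function $h=\log(p_{\theta^*}/p_\theta)$ differs from $\la\theta^*-\theta,\phi\ra$ by a constant. So the left side equals $\EE_q[h]-\EE_{p_\theta}[h]=\EE_q[h]+\KL(p_\theta\|p_{\theta^*})$. On $\{w>0\}$ we have $h=\log(q_{\theta^*}/q_\theta)+\cL(\theta^*)-\cL(\theta)$. Taking the expectation under $q$ gives the claim.
\end{proof}

The second lemma takes the place of concavity.

\begin{lemma}\label{lem:chain}
For any $\theta,\theta^*$, with $J=J(\theta)$,
\[
\cL(\theta^*)-\cL(\theta)+\KL(p_\theta\|p_{\theta^*})
=J\,\KL(q_\theta\|q_{\theta^*})+(1-J)\big[\ell(\theta^*)-\ell(\theta)+\KL(b_\theta\|b_{\theta^*})\big].
\]
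\end{lemma}

\begin{proof}
Write $J^*=J(\theta^*)$. The ratio $p_\theta/p_{\theta^*}$ equals $Jq_\theta/(J^*q_{\theta^*})$ on $\{w>0\}$, and it equals $(1-J)b_\theta/((1-J^*)b_{\theta^*})$ on $\{w<1\}$. Since $p_\theta=Jq_\theta+(1-J)b_\theta$,
\[
\KL(p_\theta\|p_{\theta^*})=J\Big[\KL(q_\theta\|q_{\theta^*})+\log\frac J{J^*}\Big]+(1-J)\Big[\KL(b_\theta\|b_{\theta^*})+\log\frac{1-J}{1-J^*}\Big].
\]
Add $\cL(\theta^*)-\cL(\theta)=\log(J^*/J)$ to both sides. The three logarithms on the right sum to
\[
(1-J)\log\frac{J^*(1-J)}{J(1-J^*)}=(1-J)\big[\ell(\theta^*)-\ell(\theta)\big].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rec}
Let $D_0,\dots,D_T\ge0$, let $g\in\RR$, and let $0<J_t\le\hat J<1$ for $1\le t\le T$. If $D_{t-1}\ge J_tD_t+(1-J_t)g$ for all these $t$, then $g\le D_0/(1-\hat J^T)$.
\end{lemma}

\begin{proof}
We may assume $g>0$. The hypothesis reads $g-D_{t-1}\le J_t(g-D_t)$. Iterating gives $g-D_0\le(g-D_T)\prod_{t=1}^TJ_t\le g\hat J^T$.
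\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D_t=\KL(q_t\|q_{\theta^*})$, so that $D_0=D$. Apply Lemma~\ref{lem:three} with $q=q_{t-1}$ and $\theta=\theta_t$. Its left side is nonpositive by \eqref{eq:foc}. Dropping the term $\KL(q_{t-1}\|q_t)\ge0$, we obtain
\begin{equation}\label{eq:step}
D_{t-1}\ge\cL(\theta^*)-\cL(\theta_t)+\KL(p_t\|p_{\theta^*}).
\end{equation}
This holds for every comparator. For the comparator $\theta_{t-1}$ the left side is zero, so $\cL(\theta_t)\ge\cL(\theta_{t-1})$. Hence $J_t$ and $\ell(\theta_t)$ are nondecreasing too.

\medskip\noindent\textbf{The log-odds bound.} Combining \eqref{eq:step} with Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:disc}
D_{t-1}\ge J_tD_t+(1-J_t)\big[\ell(\theta^*)-\ell(\theta_t)\big].
\end{equation}
For $t\le T$, the bracket is at least $g=\ell(\theta^*)-\ell(\theta_T)$. Lemma~\ref{lem:rec} with $\hat J=J_T$ now proves \eqref{eq:main}.

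\medskip\noindent\textbf{The explicit bound.} If $g\le D+a$, then $-\cL(\theta_T)=\log(1+e^{-\ell(\theta_T)})\le\log(1+e^{D+a-\ell(\theta^*)})$. If $g>D+a$, then \eqref{eq:main} gives $J(\theta_T)^T\ge1-D/g\ge a/(D+a)$, so $-T\cL(\theta_T)\le\log(1+D/a)$. This proves \eqref{eq:explicit}.

\medskip\noindent\textbf{The objective gap.} The scalar function $\log\sigma$ is concave with derivative $1-\sigma$. Therefore
\begin{equation}\label{eq:tangent}
\log\sigma(v')-\log\sigma(v)\le(1-\sigma(v))(v'-v)\qquad\text{for all }v,v'\in\RR.
\end{equation}
Since $\cL=\log\sigma(\ell)$, we get $\cL(\theta^*)-\cL(\theta_T)\le(1-\eta)g\le(1-\eta)D/(1-\eta^T)$ with $\eta=J_T$. This is \eqref{eq:gap}.

\medskip\noindent\textbf{The concave case.} Direct differentiation gives $\nabla\cL(\theta)=\mu(q_\theta)-\mu(p_\theta)$. If $\cL$ is concave, Lemma~\ref{lem:three} with $q=q_\theta$ yields, for all $\theta\in\Theta$,
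\[
0\le\la\nabla\cL(\theta),\theta^*-\theta\ra-\cL(\theta^*)+\cL(\theta)=\KL(p_\theta\|p_{\theta^*})-\KL(q_\theta\|q_{\theta^*}).
\]
At $\theta_0$, this says $D\le\KL(p_0\|p_{\theta^*})$. At $\theta_t$, it turns \eqref{eq:step} into $D_{t-1}-D_t\ge\cL(\theta^*)-\cL(\theta_t)$. Summing over $t\le T$ and using monotonicity gives \eqref{eq:gap} with $\eta=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

Since $p_t=J_tq_t+(1-w)p_t$, equation \eqref{eq:match} gives
\[
\mu(q_{t-1})=J_t\,\mu(q_t)+\mu\big((1-w)p_t\big).
\]
Let $\Pi_t=J_1\cdots J_t$, with $\Pi_0=1$. Multiplying by $\Pi_{t-1}$ and summing over $1\le t\le T$, we find
\[
\mu(q_0)=\mu(\nu),\qquad\text{where}\quad\nu=\Pi_Tq_T+\sum_{t=1}^T\Pi_{t-1}(1-w)p_t.
\]
The measure $\nu$ is nonnegative, and its mass is $\Pi_T+\sum_{t=1}^T\Pi_{t-1}(1-J_t)=1$. So $\nu$ is feasible in \eqref{eq:kappa}. Because $1-w$ vanishes on $G$,
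\[
\kappa\le\nu(G)=\Pi_T\,q_T(G)\le\Pi_T.
\]
Taking logarithms gives $\sum_{t=1}^T(-\cL(\theta_t))\le\log(1/\kappa)$ for every $T$. The terms are nonnegative, so they tend to zero and $\sup\cL=0$. They are also nonincreasing, which gives the last-iterate bound.

For the converse, $\kappa=0$ provides a distribution $\nu$ on $\Omega\setminus G$ with $\mu(\nu)=\mu(q_0)$. The base model $p_0'=Jq_0+(1-J)\nu$ has posterior $q_0$, success probability $J$ and mean feature $\mu(q_0)$. For $p'_\theta\propto p_0'\exp\la\theta,\phi\ra$, the function $\log(p'_\theta/p'_0)$ is a score on the support of $p_0'$. Hence
\[
\EE_{q_0}[\log(p'_\theta/p'_0)]=\EE_{p'_0}[\log(p'_\theta/p'_0)]=-\KL(p'_0\|p'_\theta).
\]
This is maximal exactly when $p'_\theta=p'_0$, so the $\theta$-update returns $p_0'$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{The instances.} For $M\ge2$, $J_0\in(0,1)$ and $\kappa\in[0,1)$, take three outputs with
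\[
w=(1,1,0),\qquad\phi=(1,\,1-M,\,0),\qquad
p_0=\Big(J_0\Big(1-\frac{1-\kappa}M\Big),\ J_0\frac{1-\kappa}M,\ 1-J_0\Big).
\]
Then $\mu(q_0)=\kappa$. The certified accuracy is at least $\kappa$ by \eqref{eq:cert}, since $\phi\le\one_G$. It is at most $\kappa$, as $\nu=(\kappa,0,1-\kappa)$ shows. The rejected output has feature zero, so $\mu(p_\theta)=J(\theta)\mu(q_\theta)$ and
\begin{equation}\label{eq:ell}
\ell(\theta)-\ell(0)=\log\EE_{q_0}[e^{\theta\phi}]=\theta+\log Z(\theta),\qquad Z(\theta)=1-\frac{1-\kappa}M\big(1-e^{-M\theta}\big).
\end{equation}
For $\theta\ge0$ we have $1-1/M\le Z(\theta)\le1$. Thus $\sup\cL=0$, and differentiating \eqref{eq:ell} gives $\ell'(\theta)=\mu(q_\theta)$ with
\begin{equation}\label{eq:tail}
0<1-\mu(q_\theta)=\frac{(1-\kappa)e^{-M\theta}}{Z(\theta)}\le2e^{-M\theta}\qquad(\theta\ge0).
\end{equation}
Both $\mu(p_\theta)$ and $\mu(q_\theta)$ are strictly increasing in $\theta$, because their derivatives are positive variances. Both tend to $1$ as $\theta\to\infty$.

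If $\kappa=0$, then $\mu(p_0)=\mu(q_0)=0$, so $\theta_t=0$ for all $t$. This proves (c).

\paragraph{The iterates barely move.} From now on, impose the relation $\kappa=(1-1/M)J_0^T$. For $\theta\ge0$ we have $0<\mu(p_\theta)<\mu(q_\theta)<1$. By induction, \eqref{eq:match} has a unique solution, and it satisfies $\theta_t>\theta_{t-1}$. That equation reads $J_t\mu(q_t)=\mu(q_{t-1})$, so
\[
\mu(q_T)=\frac{\kappa}{J_1\cdots J_T}\le\frac\kappa{J_0^T}=1-\frac1M.
\]
Together with \eqref{eq:tail} and \eqref{eq:ell}, this gives
\begin{equation}\label{eq:slow}
0\le\ell(\theta_T)-\ell(0)\le\theta_T\le\frac{\log(2M)}M.
\end{equation}

\paragraph{Part (a).} Fix $J_0=J$ and $\theta^*=g$, and let $M\to\infty$, so that $\kappa\to J^T$. By \eqref{eq:slow}, $J(\theta_T)\to J$. By \eqref{eq:ell} and \eqref{eq:slow}, $\ell(\theta^*)-\ell(\theta_T)\to g$. Finally,
\[
D=\log\EE_{q_0}[e^{g\phi}]-g\,\EE_{q_0}[\phi]=g+\log Z(g)-g\kappa\ \longrightarrow\ (1-J^T)g.
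\]
For large $M$, the first $T$ iterates lie in $[0,g]$, so restricting $\Theta$ to this interval does not change them. On the interval $\ell'\ge\kappa>0$, so $\theta^*$ is the maximizer.

\paragraph{Part (b).} Fix $\kappa$ and let $M\to\infty$ with $M>1/(1-\kappa)$. The imposed relation determines $J_0\in(0,1)$, and $J_0\to\kappa^{1/T}$. By \eqref{eq:slow}, $-\cL(\theta_T)\to\log(1/\kappa)/T$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

Conditions \eqref{eq:foc} and \eqref{eq:match} now hold after averaging over $x$, while Lemma~\ref{lem:three} holds for each prompt. Hence \eqref{eq:step} holds on average, and $\bar\cL(\theta_t)$ is nondecreasing.

\paragraph{Part (a).} Fix a prompt with $G_x\ne\Omega$, and suppress $x$ in the notation. Put
\[
\underline\ell=\min_{\omega\in G}\log\frac{p_{\theta^*}(\omega)}{1-J(\theta^*)}=\ell(\theta^*)+\log\min_{\omega\in G}q_{\theta^*}(\omega).
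\]
This prompt contributes $\log\sigma(\underline\ell)$ to $\underline\cL(\theta^*)$. Since $D_t\le-\log\min_{\omega\in G}q_{\theta^*}(\omega)$, we have $\ell(\theta^*)-D_t\ge\underline\ell$. By Lemma~\ref{lem:chain} and then \eqref{eq:tangent},
\begin{align*}
\cL(\theta^*)-\cL(\theta_t)+\KL(p_t\|p_{\theta^*})
&\ge D_t+(1-J_t)\big[\ell(\theta^*)-D_t-\ell(\theta_t)\big]\\
&\ge D_t+\log\sigma(\underline\ell)-\cL(\theta_t).
\end{align*}
For a prompt with $G_x=\Omega$, the left side equals $D_t$, and the prompt contributes zero to both $\underline\cL$ and $\bar\cL$. The averaged form of \eqref{eq:step} therefore gives
\[
\EE_x[D_{t-1}]-\EE_x[D_t]\ge\underline\cL(\theta^*)-\bar\cL(\theta_t).
\]
Sum over $t\le T$ and use monotonicity.

\paragraph{Part (b).} Let $m_t(x)=\EE_{q_t(\cdot\mid x)}[s]\in[\gamma,1]$. By the averaged form of \eqref{eq:match}, and since $s\le0$ on rejected outputs,
\[
\EE_x[m_{t-1}]=\EE_x\EE_{p_t(\cdot\mid x)}[s]\le\EE_x[J_x(\theta_t)\,m_t]\le\EE_x[m_t]-\gamma\,\EE_x[1-J_x(\theta_t)].
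\]
Summing over $t$ proves the first bound.

For the second bound, take $\theta^*=\lambda u$ with $\lambda=\gamma^{-1}\log(T/p_{\min})$, so that $p_{\theta^*}\propto p_0e^{\lambda s}$. Every $\omega\in G_x$ satisfies
\[
\frac{1-J_x(\theta^*)}{p_{\theta^*}(\omega\mid x)}\le\frac{e^{-\lambda\gamma}}{p_{\min}}=\frac1T,
\qquad
\frac{q_0(\omega\mid x)}{q_{\theta^*}(\omega\mid x)}\le e^\lambda.
\]
Thus $\underline\cL(\theta^*)\ge-1/T$, and the numerator in (a) is at most $\lambda$. Part (a) gives $-\bar\cL(\theta_T)\le(1+\lambda)/T$, and the claim follows because $\gamma\le1$.

\paragraph{Part (c).} Take two equally likely prompts with two outputs each and scalar features. Let $\varepsilon_0=\frac14\min\{1,1/(\gamma T)\}$.
\begin{itemize}
\item The first prompt has $w=(1,1)$, $\phi=(\gamma,1)$ and $p_0=(3/4,1/4)$.
\item The second prompt has $w=(0,1)$, $\phi=(0,\gamma)$ and $p_0=(\varepsilon_0,1-\varepsilon_0)$.
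\end{itemize}
The score $s=\phi$ has margin $\gamma$. Under $\theta_t$, let $v_t$ be the probability of the output with feature $1$ at the first prompt, and let $\varepsilon_t$ be the failure probability at the second. The averaged form of \eqref{eq:match} is
\[
(1-\gamma)v_t-\gamma\varepsilon_t=(1-\gamma)v_{t-1}.
\]
As a function of $\theta_t$, the left side increases strictly to $1-\gamma$, and at $\theta_{t-1}$ it is below the right side. So there is a unique solution $\theta_t>\theta_{t-1}$, and $\varepsilon_t\le\varepsilon_0$. It follows that $v_T\le1/4+2\gamma T\varepsilon_0\le3/4$.

Comparing the odds of $v_T$ and $v_0$ gives $e^{(1-\gamma)\theta_T}\le9$, and so $e^{\gamma\theta_T}\le9$ because $\gamma\le1/2$. Hence $\varepsilon_t\ge\varepsilon_0e^{-\gamma\theta_t}\ge\varepsilon_0/9$ for all $t\le T$. The average failure probability is $\varepsilon_t/2\ge\varepsilon_0/18$. \qed

\subsection{Proof of Proposition~\ref{prop:inexact}}\label{app:inexact}

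In round $t$, let $\tilde q$ be the output of the $\psi$-update and let $\hat q$ be the empirical distribution of the samples. Then $\|\mu(\tilde q)-\mu(q_{t-1})\|\le2\tau$. Given $\tilde q$ and the past, $\|\mu(\hat q)-\mu(\tilde q)\|$ has mean at most $1/\sqrt n$, and changing one sample changes it by at most $2/n$. By McDiarmid's inequality, it exceeds its mean by $r$ with probability at most $e^{-nr^2/2}$. A union bound shows that, with probability at least $1-\zeta$,
\[
\|\mu(\hat q)-\mu(q_{t-1})\|\le\frac{\delta}{2B}\qquad\text{in every round }t\le T.
\]
We work on this event. Condition \eqref{eq:foc} holds with $\hat q$ in place of $q_{t-1}$, and $\|\theta^*-\theta_t\|\le2B$. Hence $\la\mu(q_{t-1})-\mu(p_t),\theta^*-\theta_t\ra\le\delta$ for every $\theta^*\in\Theta$. As in the derivation of \eqref{eq:disc}, Lemmas~\ref{lem:three} and~\ref{lem:chain} give
\[
D_{t-1}\ge J_tD_t+(1-J_t)\big[\ell(\theta^*)-\ell(\theta_t)\big]-\delta.
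\]

Let $\hat J=\max_{1\le t\le T}J_t$, and let $\hat\ell$ be the corresponding log-odds. We may assume $1-\hat J>\max\{\delta,\log(1+D)/T\}$, since otherwise the claim holds. Then $\delta\le1-J_t$ for all $t\le T$, so Lemma~\ref{lem:rec} applies with $g=\ell(\theta^*)-\hat\ell-1$. Also $\hat J^T\le e^{-T(1-\hat J)}<1/(1+D)$. Therefore $g\le D/(1-\hat J^T)\le D+1$, and
\[
1-\hat J\le e^{-\hat\ell}\le e^{D+2-\ell(\theta^*)}.
\]
This proves the proposition. \qed

\end{document}
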